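# A Square-Root Free Lunch Theorem and Black-Box Complexity Analysis for Arbitrary Solution Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Free lunches in adversarial optimisation have been studied one solution concept at a time. We bound their size for all label-independent concepts at once. Consider n×n games with independent, identically distributed outcomes, conditioned on a permutation-closed class of probability at least $e^{-K}$. Let the solution concept select at most $s$ strategies. If each query reveals a row and a column, then reaching a solution with constant probability takes $\Omega(\sqrt{n/(s+K)})$ queries. For outcome sets of large polynomial size and $s+K\le n/\log^2 n$, best-reply dynamics attains this bound for a suitable class and concept. Averaged over all games, the largest possible speed-up over blind search is therefore quadratic.

We also treat queries that reveal a single payoff. On unconditioned random games, every concept selecting at most one strategy profile needs $\Omega(n^{15/14}/\log^2 n)$ such queries, whatever the outcome distribution. For concepts determined by best replies, with uniform payoffs from a large range, the optimal exponent is $3/2$.

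## 1 Introduction

### 1.1 Free Lunches and Solution Concepts

The classical No Free Lunch (NFL) theorems make blind search optimal on every class of functions closed under permutation [6, 16, 19]. If at most $s$ of the $n$ search points are optimal, then $m$ queries succeed with average probability at most $sm/n$.

Games behave differently, because a payoff carries information about two strategies. Wolpert and Macready [20] and Service and Tauritz [17] found free lunches for particular solution concepts. Lehre and Lin [11] asked whether every concept has one, and how to characterise the difficulty of adversarial problems. They studied zero-sum games with a unique pure Nash equilibrium, counting rows and columns until an equilibrium strategy is reached. They also gave a linear lower bound on payoff queries, and left other concepts and multiple solutions for future work.

If the queried rows and columns are shown to the algorithm, its advantage over blind search can be enormous. Maiti et al. [12] find a strict saddle point with $O(\log^2 n)$ such queries. However, only an exponentially small fraction of games have a strict saddle point. This suggests two questions.

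1. How large can a free lunch be when the solution concept may be chosen freely, and how does the answer depend on the class of games?
2. Strict saddle points can be found with $O(n)$ payoff queries [2, 5]. Can any concept that selects a single profile be solved that cheaply on a typical game?

We answer Question 1 up to a constant factor for row-and-column queries, taking the best case over outcome sets. We answer Question 2 in the negative.

### 1.2 Challenges and Technical Overview

An arbitrary solution concept need not be monotone, stable under perturbation or easy to verify. What we can use is that many successful runs on the same game must meet at its few solutions. Benjamini, Schramm and Wilson [1] used this idea for Boolean functions: two runs behave independently until they read a common variable.

In a game, that happens almost at once, since every row crosses every column. Two runs with more than about $n$ payoff queries each also share cells by accident. We must show that these overlaps cannot guide the runs to a common destination.

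For row-and-column queries, we condition on all crossings between many runs. A counting identity removes the adaptivity of each run exactly, and a Hölder inequality controls the remaining dependence.

For payoff queries, we compare two runs with a noisy pair in which a few rows and columns are resampled. A variant of an inequality of Schramm and Steif [15] controls the noisy pair. Symmetry then shows that the overlap stays small enough for the comparison to remain valid.

### 1.3 Contribution

Theorem 3.1 gives the bound $\Omega(\sqrt{n/(s+K)})$ for every product distribution with identically distributed cells, every permutation-closed class and every label-independent concept. Theorem 3.2 matches it in all three parameters, for large outcome sets and $s+K\le n/\log^2 n$.

For payoff queries on unconditioned games, Theorem 4.1 gives a superlinear bound for all single-profile concepts. Theorem 4.3 determines the optimal exponent for best-reply concepts. We do not close the gap between the exponents $15/14$ and $3/2$ for unrestricted concepts.

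## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The logarithm $\log$ has base two.

A *game* is a map $g:\mathcal X\times\mathcal Y\to O$, where $|\mathcal X|=|\mathcal Y|=n$ and $O$ is finite. An outcome may be one payoff, as in a zero-sum game, or a pair of payoffs. A *line* is a row or a column, and we identify it with the corresponding strategy. A *cell* is a strategy profile.

Fix any distribution $\nu$ on $O$. Under the distribution $P$ on games, the cells are independent with law $\nu$. All implied constants are absolute. In particular, they do not depend on $O$ or $\nu$.

**Definition 1.** A class $\mathcal F$ is *closed under permutation* (c.u.p.) if it is invariant under permutations of the rows and of the columns. It has *rarity at most $K$* if $P(\mathcal F)\ge e^{-K}$.

For uniform $\nu$, the distribution $P(\cdot\mid\mathcal F)$ is the uniform distribution on $\mathcal F$ used in NFL theorems.

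### 2.2 Solution Concepts

**Definition 2.** A *strategy concept* assigns a set of lines to each game. A *profile concept* assigns a set of cells. In both cases, permuting the rows and columns of the game must permute the assigned set accordingly. The set may be empty.

Examples include maximin strategies, pure Nash equilibria, sink equilibria [9], and the union of the supports of all mixed equilibria.

**Definition 3.** A *cross query* at $(x,y)$ reveals row $x$ and column $y$. A *cell query* reveals $g(x,y)$. An algorithm succeeds when it queries a solution line (for cross queries) or a solution cell (for cell queries). The *black-box complexity* is the least budget with which some randomised algorithm succeeds with probability at least $1/2$ under $P(\cdot\mid\mathcal F)$.

The algorithm need not recognise the solution, and its computation is unrestricted. By Markov's inequality, our lower bounds also apply to worst-case expected runtime, up to a constant factor.

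In lower bounds, we let the algorithm first relabel rows and columns uniformly at random. This preserves its success probability. The relabelling and the algorithm's coins form its *seed*, and different *runs* use independent seeds. The joint law of the game and the queried positions is then invariant under row and column permutations.

## 3 A Free Lunch Theorem for All Solution Concepts

We may assume that an algorithm makes exactly $m$ cross queries and never repeats a line, since a repeated line can be replaced by a new one.

Execute $r$ runs in order on one game drawn from $P$. *Halt* a run when it is about to query a line that an earlier run has revealed. Let $I$ be the set of halted runs.

**Lemma 1.** *Suppose $\lambda:=rm^2/n\le1/4$. Let $\varphi\in[0,1]$ be a function of the algorithm's coins and the answers it sees, and let $\varphi_i$ be its value in run $i$. For every $I_0\subseteq[r]$,*

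$$\mathbb E\Big[\mathbf 1_{\{I=I_0\}}\prod_{i\notin I_0}\varphi_i\Big]\le e^{4\lambda r}\,(2\lambda)^{|I_0|/2}\,(\mathbb E\varphi)^{(r-|I_0|)/2}.$$

Complete proofs of all results are in Appendix B.

**Theorem 3.1.** *Let $\mathcal F$ be c.u.p. with rarity at most $K$, and consider an algorithm making $m$ cross queries.*

*(i) If a strategy concept selects at most $s$ lines in each game of $\mathcal F$, where $s\ge1$, then the success probability under $P(\cdot\mid\mathcal F)$ is at most*

$$25\left(\frac{(s+K)m^2}{n}\right)^{1/4}.$$

*Hence the black-box complexity is $\Omega(\sqrt{n/(s+K)})$.*

*(ii) If the algorithm accepts with probability $\mu$ under $P$, then it accepts with probability at most $\sqrt\mu+O\big(((K+1)m^2/n)^{1/4}\big)$ under $P(\cdot\mid\mathcal F)$.*

*Proof sketch.* For (i), take $r\approx 2s+K$ runs. If the success probability is $\alpha$, they all succeed with probability at least $e^{-K}\alpha^r$. In that event, all but $s$ of them are halted. Lemma 1 makes this exponentially unlikely when $\lambda$ is small. Part (ii) follows by summing Lemma 1 over $I_0$. □

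For the matching upper bound, let $O=[q]^2$ with $q\ge100n^4$, and let $\nu$ be uniform. The two coordinates $g_1,g_2$ are the payoffs of the row and column players. We call this the *large-range model*.

A game is *generic* if each player's $n^2$ payoffs are distinct, which has probability at least $0.99$. In a generic game, let $F(x)$ be the row player's best reply to the column player's best reply to row $x$.

**Algorithm 1: Best-Reply Walk**

1. Choose an unvisited row $x$ uniformly at random.
2. Query row $x$ and then its best-reply column, obtaining $F(x)$.
3. If $F(x)$ is unvisited, set $x:=F(x)$ and go to Step 2. Otherwise, go to Step 1.

**Theorem 3.2.** *In the large-range model, let $n$ be sufficiently large, $s\ge1$, $K\ge0$ and $s+K\le n/\log^2n$. There are a c.u.p. class of rarity at most $K$ and a concept selecting at most $s$ rows for which Algorithm 1 succeeds with probability at least $0.9$ using $O(\sqrt{n/(s+K)})$ cross queries.*

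The same construction applies to zero-sum games with $q^2$ payoff values, by reading each payoff as two digits.

Blind search needs order $n/s$ queries. On the class of all games, the two theorems therefore show that the largest possible speed-up is quadratic. They also show that polylogarithmic complexity requires $s+K\ge n/\operatorname{polylog}n$.

Strict saddle points fit this picture. A random matrix with distinct entries has one with probability $2n/\binom{2n}{n}$ [10], so this class has rarity $\Theta(n)$. The performance obtained in [12] could not occur, for any concept with few solutions, on a class of rarity $n^{1-\Omega(1)}$.

## 4 Black-Box Complexity with Single Payoff Queries

### 4.1 The Unrestricted Model

We now use cell queries, as in the unrestricted model of [11], and draw games from $P$ without conditioning. Algorithms never repeat a cell. A cell is *shared* by two runs if both query it. A line is shared if it contains a shared cell.

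### 4.2 A General Superlinear Lower Bound

**Lemma 2.** *Let $d=2n^{1/14}/\log^2n$, $L=\lfloor\log n\rfloor+1$ and $p=\lceil d^2L\rceil$. Two runs of an algorithm making at most $dn$ cell queries share at most $p$ lines with probability $1-O(1/\log n)$.*

**Theorem 4.1.** *Consider an algorithm making at most $n^{15/14}/\log^2n$ cell queries to a game drawn from $P$.*

*(i) For every profile concept selecting at most one cell, its success probability is $O((\log n)^{-1/4})$.*

*(ii) If it outputs a bit $a$, then $|\operatorname{Cov}(a,\mathbf 1_{\mathcal F})|=O((\log n)^{-1/2})$ for every c.u.p. class $\mathcal F$.*

Part (ii) is an NFL statement for decision problems. Within this budget, no algorithm predicts any label-independent property of the game noticeably better than the best constant guess.

### 4.3 A Stronger Bound for Concepts Determined by Rare Outcomes

Many familiar concepts depend only on extreme payoffs. For these, the coupling of [1] gives more.

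**Theorem 4.2.** *Let $E\subseteq O$ with $\nu(E)\le\beta$. Suppose a profile concept selects at most one cell and does not change when an outcome outside $E$ is replaced by another outcome outside $E$. If $T$ cell queries succeed with probability $\alpha$ under $P$, then*

$$\alpha^5\le \frac{20\beta T^2}{n^2}+\frac{T^5}{n^8}.$$

### 4.4 Application to Best-Reply Concepts

In a generic game, order the rows by increasing $\max_y g_2(x,y)$. This *canonical order* does not depend on the labels.

**Definition 4.** Iterating $F$ from the canonically first row leads to a cycle. The concept CYCLE selects the canonically first row on that cycle. As a profile concept, it selects this row together with its best-reply column. It selects nothing in non-generic games.

**Theorem 4.3.** *In the large-range model, suppose a profile concept selects at most one cell and, on generic games, depends only on the best replies and their payoffs. Then it needs $\Omega(n^{3/2}/\sqrt{\log n})$ cell queries. CYCLE is such a concept, and it can be solved with $O(n^{3/2})$ cell queries. Its complexity with cross queries is $\Theta(\sqrt n)$.*

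Thus, on unconditioned games and up to a constant factor, no single-strategy concept is cheaper with cross queries than following best replies to a cycle.

## 5 Further Related Work

### 5.1 Query Complexity under Symmetry

The closest work is that of Benjamini, Schramm and Wilson [1]. They show that evaluating a balanced function of $N$ random bits requires reading some bit with probability $\Omega(N^{-1/2})$, and they attain this with coalescing paths. Applied to cells, their bound gives $\Omega(n)$ queries. Theorem 4.1 shows that this is never attained under the symmetry of games. Theorem 3.1 extends their collision idea to overlapping queries, several solutions and arbitrary c.u.p. classes.

Stronger cell bounds are known for *monotone* graph properties. O'Donnell et al. [14] obtain $\Omega(n^{4/3})$ by a distributional argument, and Sun [18] proves $\Omega(n^{3/2})$ in the worst case. Our bounds hold on average and assume no monotonicity.

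### 5.2 Random Mappings and Preprocessing

Algorithm 1 rests on the birthday behaviour of random mappings [8]. The relation $(s+K)m^2\approx n$ resembles the trade-off for generic discrete logarithms with preprocessing [4], where stored walks also give the upper bound. Absorbing $K$ bits of prior information through repeated runs is related to the multi-instance method for advice [3].

## 6 Conclusion and Discussion

For row-and-column queries, the best possible performance over all solution concepts and outcome sets is governed by two quantities: the number of solutions and the rarity of the class. For payoff queries, no single-profile concept has linear complexity on unconditioned random games.

Two limitations remain. Our matching constructions use large outcome sets, and we do not claim that Theorem 3.1 is tight for a fixed set such as $\{0,1\}$. For cell queries, we conjecture that the optimal exponent over all concepts and outcome sets is $3/2$, but we prove this only for best-reply concepts.

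## References

[1] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[2] D. Bienstock, F. Chung, M. Fredman, A. Schäffer, P. Shor and S. Suri. A note on finding a strict saddlepoint. *American Mathematical Monthly* 98, 1991.

[3] K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

[4] H. Corrigan-Gibbs and D. Kogan. The discrete-logarithm problem with preprocessing. *EUROCRYPT*, 2018.

[5] J. Dallant. An optimal deterministic algorithm for finding a strict saddlepoint. arXiv:2607.22312, 2026.

[6] S. Droste, T. Jansen and I. Wegener. Optimization with randomized search heuristics—the (A)NFL theorem, realistic scenarios, and difficult functions. *Theoretical Computer Science* 287, 2002.

[7] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

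[8] P. Flajolet and A. Odlyzko. Random mapping statistics. *EUROCRYPT*, 1989.

[9] M. Goemans, V. Mirrokni and A. Vetta. Sink equilibria and convergence. *FOCS*, 2005.

[10] A. J. Goldman. The probability of a saddlepoint. *American Mathematical Monthly* 64, 1957.

[11] P. K. Lehre and S. Lin. No Free Lunch theorem and black-box complexity analysis for adversarial optimisation. *NeurIPS*, 2024.

[12] A. Maiti, R. Boczar, K. Jamieson and L. J. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

[15] O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* 171, 2010.

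[16] C. Schumacher, M. Vose and L. Whitley. The No Free Lunch and problem description length. *GECCO*, 2001.

[17] T. Service and D. Tauritz. A No-Free-Lunch framework for coevolution. *GECCO*, 2008.

[18] X. Sun. An $\Omega(n^{3/2})$ randomized query lower bound for monotone graph properties. arXiv:2612.06110, 2026.

[19] D. Wolpert and W. Macready. No Free Lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation* 1, 1997.

[20] D. Wolpert and W. Macready. Coevolutionary free lunches. *IEEE Transactions on Evolutionary Computation* 9, 2005.

## Appendix A: Analytic Tools

**Finner's inequality [7].** Let $Z_1,\dots,Z_r\ge0$ be functions of independent random variables, with each variable an argument of at most two functions. Then $\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^2)^{1/2}$.

**Orthogonal decomposition [13, Chapter 8].** Every real function $f$ of the game has a unique orthogonal decomposition $f=\sum_Sf_S$ in $L^2(P)$. Here $S$ ranges over sets of cells, and $f_S$ depends only on the cells in $S$ and has mean zero in each of them. If $g'$ is obtained from $g$ by resampling a set $R$ of cells, then

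$$\mathbb E[f(g)f'(g')]=\sum_{S\cap R=\emptyset}\langle f_S,f'_S\rangle .$$

For a set $V$ of lines, let $f_V$ be the sum of those $f_S$ for which the lines meeting $S$ are exactly $V$. In particular, $f_\emptyset=\mathbb Ef$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Fix $rm$ cells $w_{i,t}$, for $i\in[r]$ and $t\in[m]$, in distinct rows and distinct columns. Say that the lines through $w_{i,1},\dots,w_{i,m}$ *belong to* $i$. Let $M_i$ be the set of lines belonging to indices other than $i$, and put $n'=n-(r-1)m$.

For $\ell<m$, let $\xi_{i,\ell}$ indicate that the first $\ell$ queries of run $i$ are $w_{i,1},\dots,w_{i,\ell}$ and that its next query uses a line of $M_i$. Let $\xi_{i,m}$ indicate that its queries are $w_{i,1},\dots,w_{i,m}$.

**Fixing the positions.** Let $\ell_i$ be the number of queries that run $i$ completes. On $\{I=I_0\}$, we have $\ell_i<m$ exactly for $i\in I_0$. All completed queries lie in distinct rows and columns. Their $(n)_{\ell_1+\dots+\ell_r}^2$ possible placements contribute equally, by symmetry. The expectation in the lemma is therefore at most

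$$\sum_{(\ell_i)}(n)_{\ell_1+\dots+\ell_r}^2\;\mathbb E\Big[\prod_{i\in I_0}\xi_{i,\ell_i}\prod_{i\notin I_0}\varphi_i\xi_{i,m}\Big].\tag{1}$$

Since $rm\le n/4$,

$$(n)_{\ell_1+\dots+\ell_r}^2\le\Big(\frac n{n-rm}\Big)^{2rm}\prod_i(n')_{\ell_i}^2\le e^{4\lambda r}\prod_i(n')_{\ell_i}^2 .$$

Let $C$ list the outcomes in the cells whose row and column belong to two different indices. The factor of run $i$ in (1) depends only on its seed and on the lines belonging to $i$. These factors are thus independent given $C$. Define

$$H_i=\sum_{\ell<m}(n')_\ell^2\,\mathbb E[\xi_{i,\ell}\mid C],\qquad \Phi_i=(n')_m^2\,\mathbb E[\varphi_i\xi_{i,m}\mid C].$$

Then (1) is at most

$$e^{4\lambda r}\,\mathbb E\Big[\prod_{i\in I_0}H_i\prod_{i\notin I_0}\Phi_i\Big].\tag{2}$$

**The counting identity.** Let $f_\ell$ be the probability, given $C$, that run $i$ begins with $w_{i,1},\dots,w_{i,\ell}$. Consider the event that it begins this way and next queries a cell $z$. This event depends only on the seed and the $2\ell$ lines already queried. Conditioning it on $C$ therefore amounts to conditioning on the intersections of those lines with $M_i$.

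That conditioning is invariant under permutations of the other $n'-\ell$ rows and $n'-\ell$ columns. Hence all $(n'-\ell)^2$ cells $z$ in those rows and columns have the same conditional probability, namely $f_{\ell+1}$. It follows that

$$f_\ell=\mathbb E[\xi_{i,\ell}\mid C]+(n'-\ell)^2f_{\ell+1}.$$

Starting from $f_0=1$ and iterating gives $H_i+(n')_m^2f_m=1$. Thus $H_i,\Phi_i\in[0,1]$ for every value of $C$.

**Conclusion.** By symmetry, $\mathbb EH_i$ is the probability that a run meets $M_i$. This is at most $|M_i|m/n\le2\lambda$. Likewise, $\mathbb E\Phi_i\le\mathbb E\varphi$.

Each coordinate of $C$ affects at most two factors in (2). Finner's inequality, together with $H_i^2\le H_i$ and $\Phi_i^2\le\Phi_i$, completes the proof. □

### B.2 Proof of Theorem 3.1

(i) Let $\alpha$ be the success probability, and put $r=\lceil2s+K\rceil\le3(s+K)$. If $\lambda>1/4$, the claimed bound exceeds one. So assume $\lambda\le1/4$.

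By Jensen's inequality, with probability at least $e^{-K}\alpha^r\ge(\alpha/e)^r$ the game lies in $\mathcal F$ and all $r$ runs would succeed if completed. Runs that are not halted reveal disjoint sets of lines. In this event there are at most $s$ of them, so $|I|\ge r/2$.

Lemma 1 with $\varphi=1$ gives

$$(\alpha/e)^r\le2^re^{4\lambda r}(2\lambda)^{r/4}.$$

Hence $\alpha\le2e^2\big(6(s+K)m^2/n\big)^{1/4}$, which implies the claim.

(ii) Let $\varphi$ indicate acceptance, and let $\alpha$ be its mean given $\mathcal F$. Summing Lemma 1 over $I_0$ gives

$$e^{-K}\alpha^r\le e^{4\lambda r}\big(\sqrt\mu+\sqrt{2\lambda}\big)^r .$$

Put $\gamma=\sqrt{(K+1)m^2/n}$. We may assume $\gamma\le1/8$. With $r=\lceil(K+1)/\gamma\rceil$, we have $K/r\le\gamma$ and $\lambda\le2\gamma$. Therefore $\alpha\le e^{9\gamma}(\sqrt\mu+2\sqrt\gamma)\le\sqrt\mu+O(\sqrt\gamma)$. □

### B.3 Proof of Theorem 3.2

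Condition on the game being generic. Permuting $g_2$ separately within each row, and $g_1$ separately within each column, preserves both the distribution and the canonical order. Hence the $2n$ best replies are uniform, mutually independent, and independent of that order. We expose them only when needed.

One step of Algorithm 1 costs two cross queries. We ignore the extra lines that these reveal.

**Case $K\le12s$.** Take the class of all games, and put $N=\lfloor\sqrt{sn}/10\rfloor$. List rows $x_1,\dots,x_N$, beginning with the canonically first row. If $F(x_t)$ is unlisted, let $x_{t+1}=F(x_t)$. Otherwise call $t$ a *break*, and let $x_{t+1}$ be the canonically first unlisted row.

A break occurs if the best-reply column of $x_t$ was exposed earlier, or if it is new and leads to a listed row. Given the past, its probability lies between $t/n$ and $2t/n$. The expected number of breaks is at most $N^2/n\le s/100$. With probability at least $0.98$, there are at most $\lfloor s/2\rfloor$ breaks.

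In that event, put $\ell=\lceil N/\lceil s/2\rceil\rceil$ and select $x_t$ whenever $t$ is a break or $t\equiv N\pmod\ell$. In all other games, select nothing. This is a strategy concept with at most $s$ solutions. Every listed row leads to a solution within $\ell$ applications of $F$.

While at most $n/2$ columns are exposed, each step of Algorithm 1 from an unlisted row enters the list with probability at least $N/(2n)$. The walk therefore enters it within $\lceil6n/N\rceil$ steps with probability at least $0.95$. It then reaches a solution within $\ell$ more steps.

The total cost is $O(\sqrt{n/s})$. Including genericity, the success probability is at least $0.99\cdot0.98\cdot0.95>0.9$.

**Case $K>12s$.** Put

$$k=\lfloor K/12\rfloor,\qquad m=\Big\lfloor\tfrac1{10}\sqrt{n/k}\Big\rfloor,\qquad \ell_i=\lceil mi/k\rceil .$$

Then $1/400\le km^2/n\le1/100$ and $m=\Omega(\log n)$.

We build trees $T_1\subseteq\dots\subseteq T_k$ in stages.

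- Stage 1 is *good* if the first $\ell_1$ rows of the $F$-walk from the canonically first row are distinct. They form $T_1$. The last of them, $x^*$, is the root and the only solution.
- Stage $i\ge2$ starts at the canonically first row outside $T_{i-1}$. It is *good* if the walk passes through $j_i\in[\ell_i,2\ell_i)$ distinct new rows and then enters $T_{i-1}$, using only previously unexposed columns. Adding these rows gives $T_i$.

Let $\mathcal F$ consist of the generic games in which every stage is good. This class is c.u.p.

*Rarity.* At most $2km$ rows and $2km$ columns are involved. Stage 1 is good with probability at least $1/2$. For $i\ge2$, we have $|T_{i-1}|\ge mi^2/(4k)$. Given the earlier stages, stage $i$ is good with probability at least

$$\ell_i\Big(1-\frac{4km}n\Big)^{2m}\frac{|T_{i-1}|}n\ \ge\ \frac1{3200}\Big(\frac ik\Big)^3 .$$

Since $k!\ge(k/e)^k$, we obtain $P(\mathcal F)\ge e^{-12k}\ge e^{-K}$.

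*Depth.* Condition on $\mathcal F$ and on the lengths $j_i$, where $j_1=\ell_1$. The probabilities of later stages depend only on these lengths. Each path therefore attaches to a uniform row of the preceding tree.

Let $D_i$ be the average depth of the rows in $T_i$, with $D_0=0$. Then $\mathbb ED_i\le\mathbb ED_{i-1}+j_i^2/|T_i|$. Since $|T_i|\ge i\ell_i/4$,

$$\mathbb ED_k\le\sum_{i=1}^k\frac{16\ell_i}{i}=O(m+\log k)=O(m).$$

*Search.* The unexposed best replies remain independent and uniform, and $|T_k|\ge km/2$. As in the first case, Algorithm 1 enters $T_k$ within $O(n/(km))=O(m)$ steps with probability at least $0.95$.

If it enters at a start or through an unexposed column, its entry row is uniform in $T_k$. If it enters through a column used in the construction, its entry row is $F(x)$ for a uniform $x\in T_k\setminus\{x^*\}$. In either case, the expected entry depth is at most $2D_k$. Markov's inequality gives success within $O(m)$ steps with probability at least $0.9$. □

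### B.4 Proof of Lemma 2

Assume $n$ is large. Each cell is queried with probability at most $\delta=d/n$. Set

$$\eta=\frac1{pL},\qquad\rho=1-\eta,\qquad\varepsilon=\frac{2\delta}{\eta^3},\qquad G=\frac d{\varepsilon L^2}.$$

These choices give

$$\rho^{-p}=1+O(1/L),\qquad\varepsilon=\Theta(d^7L^6/n),\qquad G^2\ge6n/\eta\ge9/\eta^2.\tag{3}$$

The bound on $G^2$ uses $d^{14}L^{18}=o(n)$.

A *statistic* $a$ is a real function of a run's seed and answers. Let $\bar a(g)$ be its average over the seed.

**Step 1: a spectral bound.** We adapt the argument of Schramm and Steif [15] to show that, for $c\ge1$,

$$\sum_{|V|=c}\|\bar a_V\|^2\le c^2\delta\,\mathbb Ea^2.\tag{4}$$

Let $f=\sum_{|V|=c}\bar a_V$, and let $\tau$ denote the seed and answers. Given $\tau$, the unqueried cells remain independent with law $\nu$. Call $V$ *untouched* if no queried cell has both its lines in $V$.

Decompose $f$ again, now as a function of the unqueried cells. The restriction of $f_{V'}$ only has components whose line sets lie inside $V'$. Hence, for $|V|=c$, the new component at $V$ comes only from $f_V$. It equals $f_V$ if $V$ is untouched. Therefore

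$$\mathbb E[f^2\mid\tau]\ge\mathbb E[f\mid\tau]^2+\sum_{|V|=c,\ V\text{ untouched}}\|f_V\|^2 .$$

Each $V$ is touched with probability at most $c^2\delta$. Taking expectations gives $\mathbb E\big[\mathbb E[f\mid\tau]^2\big]\le c^2\delta\|f\|^2$. Finally, $\|f\|^2=\mathbb E\big[a\,\mathbb E[f\mid\tau]\big]$, and Cauchy–Schwarz yields (4).

**Step 2: a noisy pair.** Declare each line *split* independently with probability $\eta$. Obtain $g'$ from $g$ by resampling every cell on a split line. In the *noisy pair*, the first run sees $g$ and the second sees $g'$.

Let $a$ be a statistic of the first run and $b$ a statistic of the second. By (4) and $\sum_cc^2\rho^c\le2/\eta^3$,

$$\mathbb E_{\rm noisy}[ab]=\sum_V\rho^{|V|}\langle\bar a_V,\bar b_V\rangle\le\mathbb Ea\,\mathbb Eb+\varepsilon\sqrt{\mathbb Ea^2\,\mathbb Eb^2}.\tag{5}$$

If a column $y$ is forced to be split, the sum in (5) is restricted to sets $V\not\ni y$.

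Let the two runs alternate their queries. A *history* consists of both seeds and an initial sequence of answers, and so it determines the next query. If none of its shared lines is split, a history has the same probability in the noisy pair as in the real pair. Consequently, for any prefix-free family $\mathcal H$ of histories with at most $p$ shared lines,

$$\Pr_{\rm real}(\mathcal H)\le\rho^{-p}\Pr_{\rm noisy}(\mathcal H).\tag{6}$$

This also holds with $y$ forced to be split, provided $y$ is unshared in every history of $\mathcal H$.

**Step 3: overloaded lines.** A line *reaches level $i$* in a run once that run has queried it $2^i$ times. It is *overloaded* once it has reached levels $i$ and $j$ in the two runs with $2^{i+j}>G^2$. Stop the pair as soon as some line is overloaded or more than $p$ lines are shared.

A given line reaches level $i$ with probability at most $d/2^i$. Apply (6) to the history just before the stopping query, and then apply (5). The probability of stopping with an overloaded line is at most

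$$\rho^{-p}\,2nL^2\Big(\frac{d^2}{G^2}+\frac{\varepsilon d}G\Big)=O(n\varepsilon^2L^6)=O(L^{-10}).\tag{7}$$

**Step 4: newly shared lines.** We count the columns that become shared, up to the stop, through a query that overloads no line. Let $b^i_{xy}$ indicate that $(x,y)$ is the run's $t$-th query in row $x$ for some $2^i\le t<2^{i+1}$.

Suppose $(x,y)$ is the first shared cell in such a column. Then $b^i_{xy}=1$ in the first run and $b^j_{xy}=1$ in the second, for some $i,j$ with $2^{i+j}\le G^2$. Just before that query, $y$ is unshared. By (6), the expected number of these columns is at most

$$\rho^{-p}\sum_x\ \sum_{2^{i+j}\le G^2}\ \sum_y\sum_{V\not\ni y}\rho^{|V|}\big\langle(\bar b^i_{xy})_V,(\bar b^j_{xy})_V\big\rangle.\tag{8}$$

The terms with $V=\emptyset$ sum to at most $n^2\delta^2=d^2$.

For the remaining terms, fix $x$ and $i$, and put $B=\sum_yb^i_{xy}$. Then $B\le2^i$ and $\mathbb EB\le d$, so $\mathbb EB^2\le2^id$.

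Fix $V$ of size $c\ge1$, and write $\beta_y=(\bar b^i_{xy})_V$. Swapping two columns outside $V$ shows that $\beta_y$ is the same function for all $y\notin V$. We claim that

$$\sum_{y\notin V}\|\beta_y\|^2\le\frac4n\Big(\|\bar B_V\|^2+c\sum_y\|\beta_y\|^2\Big).$$

For $c>n/2$, this is immediate. For $c\le n/2$, the left side is at most $\frac2n\big\|\bar B_V-\sum_{y\in V}\beta_y\big\|^2$, and Cauchy–Schwarz gives the claim.

Using (4) and $\sum_cc^3\rho^c\le6/\eta^4$, we obtain

$$R_i:=\sum_y\ \sum_{V\ne\emptyset,\,V\not\ni y}\rho^{|V|}\|(\bar b^i_{xy})_V\|^2\le\frac{4\varepsilon d}n\Big(2^i+\frac3\eta\Big).$$

If $2^{i+j}\le G^2$, then (3) and $2^i,2^j\le n$ give $\sqrt{R_iR_j}\le8\varepsilon dG/n$. By Cauchy–Schwarz, (8) is therefore at most

$$\rho^{-p}(d^2+8L^2\varepsilon dG)=9\rho^{-p}d^2 .$$

The same bound holds for rows. By Markov's inequality, the probability of stopping with more than $p$ shared lines and no overloaded line is at most $18\rho^{-p}d^2/p=O(1/L)$. Together with (7), this proves the lemma. □

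### B.5 Proof of Theorem 4.1

Let $a$ be a $\{0,1\}$-valued statistic, with values $a_1,a_2$ in two runs of at most $dn$ queries each. By (5) and (6),

$$\Pr(a_1=a_2=1\text{ and at most }p\text{ lines are shared})\le\rho^{-p}\big((\mathbb Ea)^2+\varepsilon\,\mathbb Ea\big).\tag{9}$$

(ii) Lemma 2 and (9) give $\operatorname{Var}(\bar a)=\mathbb E[a_1a_2]-(\mathbb Ea)^2=O(1/L)$. Since $\mathcal F$ is c.u.p., the random relabelling does not change $\operatorname{Cov}(a,\mathbf 1_{\mathcal F})$. This covariance equals $\operatorname{Cov}(\bar a,\mathbf 1_{\mathcal F})$, so Cauchy–Schwarz proves the claim.

(i) Let $\alpha$ be the success probability. Form a doubled algorithm from two independent copies. It makes at most $dn$ queries, and its seed distribution is again invariant under relabelling.

For a cell $e$, let $c_e$ indicate that both copies query $e$ and that they share at most $p^2$ cells. Then $\sum_ec_e\le p^2$, and symmetry gives $\mathbb Ec_e\le p^2/n^2$.

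Run the doubled algorithm twice. By Jensen's inequality, all four copies query the solution with probability at least $\alpha^4$. Apply Lemma 2 inside each doubled run, and once between the two doubled runs. Summing (9) over the statistics $c_e$ gives

$$\alpha^4\le O(1/L)+\rho^{-p}\big(p^4/n^2+\varepsilon p^2\big)=O(1/L).\qquad\square$$

### B.6 Proof of Theorem 4.2

Replace every outcome outside $E$ by a blank. The algorithm can be simulated on this blanked game by sampling the missing outcomes privately. Its success probability is unchanged.

Run five copies on independent blanked games $g^1,\dots,g^5$. Put $z^5=g^5$. For $i=4,\dots,1$, let $z^i$ agree with $g^i$ on the cells that copy $i$ queries, and with $z^{i+1}$ elsewhere. By induction, each $z^i$ has the law of a blanked game, even given the seeds.

Every copy behaves on $z^1$ as it does on its own game, unless some cell is queried by two copies and is non-blank for one of them. With $\delta=T/n^2$, this exception has probability at most $\binom52\,n^2\delta^2\cdot2\beta$.

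The five independent copies all query some common cell with probability at most $n^2\delta^5$. On $z^1$, they all query the solution with probability at least $\alpha^5$. Comparing these bounds proves the theorem. □

### B.7 Proof of Theorem 4.3

Let $E$ contain the outcomes in which at least one coordinate is among the largest $\lceil3q\ln n/n\rceil$ values. Then $\nu(E)=O(\log n/n)$. With probability $1-O(n^{-2})$, every best-reply payoff is among these values. The best replies and their payoffs can then be read from the blanked game.

Apply the rule defining the concept to the data so read, selecting nothing if those data cannot come from a generic game. This gives a concept covered by Theorem 4.2. It agrees with the original one with probability at least $0.98$ for large $n$. Success probability $1/2$ with $T\le n^{3/2}$ therefore requires

$$0.48^5\le O(T^2\log n/n^3)+n^{-1/2},$$

which proves the lower bound.

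For CYCLE, use the first construction in Section B.3 with $s=1$. The walk from the canonically first row has no break among its first $\lfloor\sqrt n/10\rfloor$ rows with probability at least $0.99$. A break at step $t$ has probability at least $t/n$, so this walk closes its cycle within $3\sqrt n$ steps with probability at least $0.98$.

Algorithm 1 enters the listed rows within $O(\sqrt n)$ steps with probability at least $0.95$. It then follows $F$ until it has visited the whole cycle. Including genericity, it succeeds with probability at least $0.9$.

This takes $O(\sqrt n)$ cross queries, or $O(n^{3/2})$ cell queries. Theorem 3.1 with $s=1$ and $K=0$ supplies the matching lower bound for cross queries. □
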